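\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]

\newcommand{\T}{^{\mathrm T}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{Hindsight as a shadow variable: regret and the effective sample
size of reject inference in a Gaussian index model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selector that scores applicants optimally uses up the covariates that
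could have served as shadow variables for the outcomes it leaves
unobserved. A real selector has to learn its score, and we determine what
its errors are worth to an analyst who holds only its archive. The outcome
is binary. The score is linear and may be retrained after every applicant
by any algorithm. The response probability depends on both, through an
unknown function that is fixed in time, Lipschitz, bounded away from zero
and flat at extreme scores. We construct a finite-sample confidence
interval for the mean outcome that needs no outcome model, only
sub-Gaussian covariates and a known floor on their covariance with the
outcome. We find its length when the $d$ covariates are standard Gaussian,
the outcome follows a smooth increasing single-index model with a
uniformly drawn direction, and the sample size $n$ exceeds a constant
multiple of $d$. For every algorithm the length is at most of the order of
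the inverse square root of the cumulative regret, up to an iterated
logarithm that disappears if the order of the regret is supplied. Away
from the boundary of the model no valid interval is of smaller order,
unless the selector ranks applicants backwards. Against the least
favorable algorithm the optimal length is of order
$\{d\log(n/d)\}^{-1/2}$. Against that algorithm, shadow variables chosen
in advance have expected total squared relevance $O(d)$, however long the
archive. The interval builds its shadow variables from later applicants
instead.

\textbf{Keywords:} Adaptively collected data $\cdot$ Missing not at random
$\cdot$ Regret $\cdot$ Reject inference $\cdot$ Weak identification.
\end{abstract}

\section{Introduction}\label{sec-intro}

Let $Y$ record whether an applicant would repay a loan, and suppose it is
seen only if the loan is made. The lender keeps a vector $V$ of
characteristics for everyone. The decision also reflects information that
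nobody keeps, so the outcomes of the rejected are missing not at random.
Estimating them is the problem of reject inference, and whether it can be
solved at all has long been doubted \citep{HandHenley1993}. It can be
solved with a \emph{shadow variable}, a covariate that is relevant for $Y$
and excluded from the response mechanism
\citep{dHaultfoeuille2010,WangShaoKim2014,MiaoTchetgen2016}. It can also
be attacked through quasi-random assignment of applicants to decision
makers \citep{LakkarajuEtAl2017,ChenLiMao2023}. A lender with a single
scorecard appears to have neither.

\citet{Buecker2026} gives a reason for the absence of the first. He grades
relevance by a scalar $\rho$, obtains a standard error of order
$(n\rho^2)^{-1/2}$, and proves that when the score minimizes the
population risk over a class, a characteristic that reduces risk within
the class cannot be excluded (his Proposition~9.1). What is left for the
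analyst is the part of the outcome model that the scorer does not see. His
paper closes by asking whether that part can be recognized beforehand, and
observes that the task looks circular, since it calls for knowledge of the
model to be estimated. He leaves open whether the circle can be broken or
explains the long failure of reject inference.

We answer the question in a model chosen to make the circle tight. The
selector's class contains a sufficient score, so no functional form has
been overlooked. The selector sees every record the analyst sees, and it
may retrain after each one by any method. Anything the analyst could find
in advance, the selector could have built into its score. The analyst's
one advantage is to arrive later.

The paper has three results. They concern a binary outcome, a linear score
and a time-invariant nonparametric response function
(Condition~\ref{con-response}). Statements about length further assume
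Gaussian covariates, a single-index outcome
(Condition~\ref{con-aligned}) whose direction is drawn uniformly, and
$n\ge Cd$.

First, the selector's cumulative regret is the analyst's effective sample
size. One interval, valid in finite samples for every algorithm and
without an outcome model, has length of order $(\text{regret})^{-1/2}$
when the order of the regret is supplied, and loses an iterated logarithm
otherwise. Its validity requires sub-Gaussian covariates and a known floor
on their covariance with the outcome. At interior points of the model no
valid interval does better, unless the scores point away from the true
index (Theorem~\ref{thm-main}). The constants depend neither on the
dimension nor on the algorithm.

Second, no learning algorithm can prevent reject inference in this model,
but a good one makes it very slow. Against the least favorable selector
the optimal length is of order
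\[
  \{d\log(n/d)\}^{-1/2}
\]
(Corollary~\ref{cor-price}). Up to constants, each doubling of the archive
adds as many effective observations as the scorecard has coefficients.

Third, the circle does bind the search in advance. Against a Bayes
selector, the squared relevances of shadow variables chosen before each
applicant arrives have expected sum $O(d)$ over an infinite horizon
(Proposition~\ref{prp-bayes}). The interval escapes this bound by building
the shadow variable for an early decision from the records of later
applicants.

Section~\ref{sec-model} sets out the model, and Section~\ref{sec-price}
relates it to earlier work and states the theorem.
Section~\ref{sec-limits} proves the limits on the analyst and on the
selector. Section~\ref{sec-interval} constructs and analyzes the interval,
with two martingale lemmas proved in Appendix~\ref{sec-proofs}.

\section{Model, selector, and a relevance that is learned
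away}\label{sec-model}

\subsection{The archive}

Applicants $(V_t,Y_t)$, $t=1,\dots,n$, are independent copies of
$(V,Y)\in\mathbb R^d\times\{0,1\}$, with $d\ge2$. The target is
$\mu=E(Y)$. Before applicant $t$ arrives the selector chooses a unit
vector $u_t$, the current scorecard. The score is $X_t=u_t\T V_t$, and
$Y_t$ is observed when $R_t=1$.

Let $\mathcal G_t$ be generated by $(V_s,Y_s,R_s)_{s\le t}$ and an
independent random seed, and let $\mathcal F_t$ be generated by
$(V_s,R_s,R_sY_s)_{s\le t}$ and the seed. A \emph{selector} is any rule
under which $u_t$ is $\mathcal F_{t-1}$-measurable. Applicant $t$ is
independent of $\mathcal G_{t-1}$, and
\begin{equation}\label{eq-response}
  \pr(R_t=1\mid V_t,Y_t,\mathcal G_{t-1})=\pi_{Y_t}(X_t).
\end{equation}
The functions $\pi_0$ and $\pi_1$ are unknown. They differ when, for
instance, a loan officer acts on unrecorded information. The analyst
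observes the \emph{archive} $(u_t,V_t,R_t,R_tY_t)_{t\le n}$ and need not
know the rule that produced it. We write $E_t$ for expectation given
$\mathcal G_{t-1}$, at fixed values of all parameters.

Fix constants $B\ge4$ and $b>0$, known to the analyst. Let $\mathcal W$ be
the set of pairs $w=(w_0,w_1)$ of $B$-Lipschitz functions from $\mathbb R$
to $[1,B]$ that are constant on $(-\infty,-B]$ and on $[B,\infty)$.

\begin{condition}[Response]\label{con-response}
The true inverse weight $w^*=(1/\pi_0,1/\pi_1)$ belongs to $\mathcal W$.
\end{condition}

\begin{condition}[Covariates]\label{con-cov}
$E\exp(a\T V)\le\exp(B\|a\|^2)$ for all $a\in\mathbb R^d$, and
$\beta:=E(YV)$ satisfies $\|\beta\|\ge b$.
\end{condition}

An interval is \emph{valid} if it contains $\mu$ with probability at least
$1-\alpha$ for every selector and every law satisfying
Conditions~\ref{con-response} and \ref{con-cov}. The floor on $\|\beta\|$
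says that the characteristics predict the outcome. It does not say that
they predict anything beyond the score.

Put $P_t=I-u_tu_t\T$ and $W_t=P_tV_t$. By \eqref{eq-response}, $W_t$ is
independent of $R_t$ given $(Y_t,X_t)$ and the past. The part of $V_t$
that the scorecard ignores thus satisfies exclusion by construction, and
only its relevance is in doubt.

\subsection{The aligned case and its regret}

Relevance is most in doubt when a linear score can capture everything.
Throughout, $G$ denotes a standard normal variable.

\begin{condition}[Alignment]\label{con-aligned}
$V\sim N(0,I_d)$ and $\pr(Y=1\mid V)=F(\theta\T V)$, where $\|\theta\|=1$
and $F=\operatorname{expit}\circ f$ for a twice differentiable $f$ with
$|f(0)|\le B$, $1/B\le f'\le B$ and $|f''|\le B$.
\end{condition}

Logistic regression is the case of affine $f$. Gaussian integration by
parts gives $\beta=\kappa\theta$ with $\kappa=EF'(G)$, which is bounded
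below by some $\kappa_B>0$. We take $b\le\kappa_B$, so that
Condition~\ref{con-aligned} implies Condition~\ref{con-cov}. Write $F_1=F$
and $F_0=1-F$. We call $(F,\pi)$ \emph{interior} if, in addition, $f$
satisfies its bounds with $B/2$ in place of $B$, and each $w_y^*$ is
$(B/2)$-Lipschitz with values in $[1+1/B,B/2]$.

Let $\lambda_t=u_t\T\theta$ and
$\rho_t=\|P_t\theta\|=(1-\lambda_t^2)^{1/2}$. The covariance of $W_t$ with
$Y_t$ has norm $\kappa\rho_t$. So $\rho_t$ is a relevance parameter in the
sense of \citet{Buecker2026}, here set by the selector and driven to zero
as it learns. Define the two \emph{regrets}
\[
  \Reg_m=\sum_{t\le m}\rho_t^2,\qquad
  \Reg_m^+=\sum_{t\le m}\|u_t-\theta\|^2 .
\]
The name is justified by the excess logarithmic loss of the forecast
$F(X_t)$, whose conditional expectation lies between
$2\kappa^2\|u_t-\theta\|^2$ and $B^2\|u_t-\theta\|^2/8$. The upper bound
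holds because two Bernoulli laws with logits $a$ and $a'$ have divergence
at most $(a-a')^2/8$. The lower bound follows from the inequalities of
Pinsker and Bessel, since
$E[\{F(\theta\T V)-F(u\T V)\}V]=\kappa(\theta-u)$ for a unit vector $u$.
Finally, $\rho_t^2=\|u_t-\theta\|^2(1+\lambda_t)/2$, so
\begin{equation}\label{eq-two}
  \Reg_m\le\Reg_m^+\le4\Reg_m+4\,\#\{t\le m:\lambda_t<-1/2\}.
\end{equation}
The two regrets can differ in order only through periods in which the
scorecard ranks applicants backwards.

\section{The price of a learning selector}\label{sec-price}

\subsection{What earlier results give}

Work on weak shadow variables takes the variable as given.
\citet{Buecker2026} credits the drifting formulation to
\citet{NakanoHoshino2026}; \citet{GrahamRotnitzky2026} discuss the
resulting failure of Wald intervals; and \citet{ChenSimchiLeviXiong2026}
derive bounds without completeness. \citet{ChenShaoFang2021} and
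\citet{ZhaoWangShao2021} search for the variable, the latter among linear
combinations of the covariates, which is the closest precedent for using
$W_t$. They work with independent records and assume relevance. The
many-instrument theory of \citet{MikushevaSun2022} allows an unknown
direction of weak relevance, but the design does not react to the data.
Retraining on selectively observed labels is studied as a problem of
prediction by \citet{ValdrighiEtAl2026}.

That low regret limits information is familiar from dynamic pricing
\citep{BroderRusmevichientong2012} and bandit experiments
\citep{SimchiLeviWang2023}, and our lower bound follows their pattern. In
those problems the matching upper bound comes from designing the policy.
Here the policy is arbitrary, and the analyst has to extract the
information from whatever archive it leaves.

The general tool for such data is the self-normalized ellipsoid of
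\citet{AbbasiYadkoriEtAl2011}, whose dimensional penalty cannot be removed
for general adaptive designs \citep{Lattimore2023}. In our model its
squared radius is of order
\[
  \ell:=d\log(n/d),
\]
and it yields a length of order $(\ell/\Reg_n)^{1/2}$; see
\eqref{eq-crude}. An efficient selector has regret of order $\ell$, so
this bound does not shrink in the case of most interest. The main work of
the paper is to remove the factor $\ell$ entirely.

\subsection{The theorem}

The interval uses a \emph{boundary} $H$, which is one of
\[
  H_r(T)=r^{1/2}+r^{-1/2}T\quad(r\ge d),\qquad
  H_*(T)=\{(T+d)\log\log(16+T/d)\}^{1/2}.
\]
The first is tuned to a regret of order $r$, and the second needs no such
input.

\begin{theorem}[Regret is the effective sample size]\label{thm-main}
Fix $B\ge4$, $0<b\le\kappa_B$ and $\alpha,\eta\in(0,1)$. There are
positive constants $c$ and $C$, depending only on these, such that the
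following hold for all $d\ge2$ and $n\ge Cd$.

\emph{(i)} For every boundary $H$, the interval $I_H$ of
Section~\ref{sec-construction} is valid.

\emph{(ii)} Let Conditions~\ref{con-response} and \ref{con-aligned} hold,
with $\theta$ drawn uniformly from the unit sphere. For every selector and
every boundary $H$, with probability at least $1-\eta$,
\[
  \Reg_n\ge c\,d\log(n/d)
  \qquad\text{and}\qquad
  |I_H|\le C\,\frac{H(\Reg_n)}{\Reg_n}.
\]

\emph{(iii)} Let Conditions~\ref{con-response} and \ref{con-aligned} hold
with $(F,\pi)$ interior. For every valid interval $I$, every selector,
every $\theta$ and every $r\ge1$,
\[
  \pr\bigl(\Reg_n^+\le r,\ |I|<c\,r^{-1/2}\bigr)\le2\alpha+\eta .
\]
This remains true if $I$ need only cover under
Conditions~\ref{con-response} and \ref{con-aligned}, with $\theta$ and the
selector known.
\end{theorem}

In (ii) the selector may depend on $(F,\pi)$, but it learns about $\theta$
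only from the archive. Some such restriction is necessary, because
$u_t\equiv\theta$ has no regret. For that selector (iii) shows that no
valid interval shrinks, which is the counterpart here of the impossibility
found by \citet{Buecker2026}.

For any $r\ge d$, parts (ii) and (iii) say that a regret $\Reg_n\ge r$
delivers length $O(r^{-1/2})$, through $H_r$, while a regret
$\Reg_n^+\le r$ permits nothing shorter. By \eqref{eq-two} the two
statements match unless the selector often ranks backwards. With $H_*$ the
length is at most a constant times
$\{\log\log(16+\Reg_n/d)/\Reg_n\}^{1/2}$.

\begin{corollary}[The least favorable selector]\label{cor-price}
In the setting of Theorem~\ref{thm-main}(ii), the valid interval
$I_{H_\ell}$ has length at most $C'\{d\log(n/d)\}^{-1/2}$ with probability
at least $1-\eta$, for every selector. If $(F,\pi)$ is interior, there is
a selector against which every valid interval has length at least
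$c'\{d\log(n/d)\}^{-1/2}$ with probability at least $1-2\alpha-2\eta$. The
positive constants $c'$ and $C'$ depend only on $(B,b,\alpha,\eta)$.
\end{corollary}

\begin{proof}
If $\Reg_n\ge c\ell$, then
$H_\ell(\Reg_n)/\Reg_n\le(1+1/c)\ell^{-1/2}$. For the second claim take
the selector of Proposition~\ref{prp-bayes}, for which
$E\Reg_n^+\le C\ell$. Apply Markov's inequality, and part (iii) with
$r=C\ell/\eta$ averaged over $\theta$.
\end{proof}

In the proofs, $c$ and $C$ may change from line to line and depend only on
$(B,b,\alpha,\eta)$. We always assume $n\ge3d$, so that $\ell\ge d$.

\section{Limits on the analyst and on the selector}\label{sec-limits}

\subsection{No information without regret}

A change in the link can be offset by a change in the response function.
The offset is exact when the score equals the true index, and it fails
only in proportion to their difference.

\begin{proof}[Proof of Theorem~\ref{thm-main}(iii)]
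Fix a smooth function $\chi\ge0$, supported in $[-1,1]$ and not
identically zero. For small $\tau>0$ put
\[
  \tilde F=\operatorname{expit}\circ(f+\tau\chi),\qquad
  q_y=\tilde F_y/F_y,\qquad \tilde w_y=w_y^*q_y .
\]
Then $q_y=1$ outside $[-1,1]$, and $\log q_y$ and its derivative are
bounded by $C\tau$. Because $(F,\pi)$ is interior, for $\tau\le c$ the
pair $(\tilde F,\tilde w)$ satisfies Conditions~\ref{con-response} and
\ref{con-aligned} with the same $\theta$, and $\tilde w_y\ge1+1/(2B)$. Its
mean outcome satisfies $\tilde\mu-\mu\ge c\tau$.

Condition on the past and on $V_t$, and write $U=\theta\T V_t$. Under the
original law, acceptance with outcome $y$ has probability
$F_y(U)\pi_y(X_t)$. Under the new law this is multiplied by
$q_y(U)/q_y(X_t)$, which is bounded below and differs from one by at most
$C\tau|U-X_t|$. Rejection has probability at least $c$ under both laws.
Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence and
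integrating over $V_t$, record $t$ contributes at most
$C\tau^2\|u_t-\theta\|^2$.

Let $\sigma$ be the largest $m\le n$ with $\Reg_m^+\le r$. The event
$\{\sigma\ge t\}$ belongs to $\mathcal F_{t-1}$. By the chain rule, the
two laws of the seed and the first $\sigma$ records have divergence at
most $C\tau^2r$. Take $\tau$ to be a small constant times $r^{-1/2}$, so
that by Pinsker's inequality their total variation distance is at most
$\eta$. On $\{\sigma=n\}$ these records form the whole archive. An
interval shorter than $\tilde\mu-\mu$ misses one of the two means, so
\[
  \pr(\sigma=n,\ |I|<\tilde\mu-\mu)
  \le\pr(\mu\notin I)+\pr(\sigma=n,\ \tilde\mu\notin I)
  \le2\alpha+\eta .\qedhere
\]
\end{proof}

\subsection{No learning without regret}

The next lemma is a version in probability of the redundancy bound of
\citet{Rissanen1984}, and the proof adapts his argument.

\begin{lemma}[Unavoidable regret]\label{lem-rissanen}
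Let Conditions~\ref{con-response} and \ref{con-aligned} hold with $\theta$
uniform. If $k\ge Cd$, then for every selector
\[
  \pr\{\Reg_k\le d\log(k/d)/(48B^2)\}\le\eta/2 .
\]
\end{lemma}

\begin{proof}
Generate $\theta$ by drawing $\theta^\circ$ uniformly from the sphere and
then $\theta$ uniformly from the cap of angular radius $\pi/6$ about it.
Condition on $\theta^\circ$. Choose the sign of $\tilde u_t=\pm u_t$ so
that $\tilde u_t\T\theta^\circ\ge0$. Then $\tilde u_t\T\theta\ge-1/2$, and
so $\|\tilde u_t-\theta\|^2\le4\rho_t^2$.

Let $\pr_\theta$ be the law of the seed and $(V_t,Y_t,R_t)_{t\le k}$ given
$\theta$. Let $Q$ be the law obtained by drawing $Y_t$ with success
probability $F(\tilde u_t\T V_t)$ and changing nothing else. It does not
depend on $\theta$. The log-likelihood ratio is
\[
  L=\sum_{t\le k}\bigl\{\log F_{Y_t}(\theta\T V_t)
      -\log F_{Y_t}(\tilde u_t\T V_t)\bigr\}.
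\]
Under $\pr_\theta$ its $t$th term has conditional mean at most
$B^2\rho_t^2/2$. Since $\log F_y$ is $B$-Lipschitz, it has conditional
second moment at most $4B^2\rho_t^2$.

Put $z=(d-1)\log(k/d)/6$ and $\mathcal E=\{4B^2\Reg_k\le z\}$. This event
contains the one in the statement. On $\mathcal E$ the compensator of $L$
is at most $z/8$, and the predictable variation of its martingale part is
at most $z$. Stopping and Chebyshev's inequality give
$\pr_\theta(\mathcal E,L>z)\le2/z$.

The statistic $\hat\theta=(k\kappa)^{-1}\sum_{t\le k}Y_tV_t$ has mean
squared error at most $d/(k\kappa^2)$. With $a=(d/k)^{1/3}$, a change of
measure on $\{L\le z\}$ gives
\[
  \pr_\theta(\mathcal E)\le
  \frac2z+\frac{a}{\kappa^2}+e^z\,Q(\|\hat\theta-\theta\|\le a).
\]
A ball of radius $a$ meets the sphere within a cap of angular radius
$\pi a$. A cap of radius $s$ has measure proportional to
$\int_0^s\sin^{d-2}x\,dx$, and $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. So
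any such ball has probability at most $(10a)^{d-1}$ under the conditional
law of $\theta$. By Fubini's theorem the last term averages to at most
$\{10(d/k)^{1/6}\}^{d-1}$. All three terms tend to zero as
$k/d\to\infty$, uniformly in $d\ge2$.
\end{proof}

\subsection{What can be found in advance}

Let $\theta$ be uniform and fix $(F,\pi)$. The \emph{Bayes selector} takes
$u_t$ in the direction of $E(\theta\mid\mathcal F_{t-1})$, and arbitrary
if that vector is zero. The greatest relevance of a shadow variable chosen
before applicant $t$ arrives is
\[
  \rho_t^{\mathrm{adv}}
  =\sup_z\bigl|E\{z(V_t)Y_t\mid\mathcal F_{t-1}\}\bigr| ,
\]
the supremum being over functions with $E\{z(V)\mid u_t\T V\}=0$ and
$Ez(V)^2\le1$ at the realized $u_t$. The expectation in the display
averages over the posterior of $\theta$.

\begin{proposition}[Relevance in advance is summable]\label{prp-bayes}
Under Conditions~\ref{con-response} and \ref{con-aligned} with $\theta$
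uniform, the Bayes selector satisfies
\[
  E\Reg_n^+\le C\,d\log(n/d),\qquad
  \sum_{t=1}^\infty E(\rho_t^{\mathrm{adv}})^2\le Cd .
\]
\end{proposition}

\begin{proof}
Put $v_t=E(\|\theta-u_t\|^2\mid\mathcal F_{t-1})$. The Bayes selector
minimizes this over $\mathcal F_{t-1}$-measurable unit vectors. For
$t\ge2$ one competitor is the direction of
$\tilde\beta_t=(t-1)^{-1}\sum_{s<t}R_sY_sw_1^*(X_s)V_s$, whose distance
from $\theta$ is at most $2\|\tilde\beta_t-\beta\|/\kappa$. Given
$\theta$, the summands have conditional mean $\beta$, and their norms have
fourth moments at most $Cd^2$. Burkholder's inequality, whose constant in
Euclidean space is free of the dimension, gives
$E\|\tilde\beta_t-\beta\|^4\le Cd^2/t^2$. Hence
$Ev_t^2\le C\min(1,d/t)^2$, and summing $Ev_t$ proves the first claim.

For the second, $\rho_t^{\mathrm{adv}}$ is the $L^2$ distance of
$p_t(v)=E\{F(\theta\T v)\mid\mathcal F_{t-1}\}$ from the functions of
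$u_t\T v$. Expand $F(\theta\T v)$ about $u_t\T v$. The posterior mean of
$\theta-u_t$ is parallel to $u_t$, so the constant and linear terms
average to functions of $u_t\T v$. The remainder is at most
$CE[\{(\theta-u_t)\T v\}^2\mid\mathcal F_{t-1}]$, whose $L^2$ norm is at
most $Cv_t$ by Minkowski's inequality. So $\rho_t^{\mathrm{adv}}\le Cv_t$,
and $\sum_t\min(1,d/t)^2\le2d$.
\end{proof}

The sum of the $\rho_t^2$ is of order $d\log(n/d)$, while the sum of their
counterparts in advance stays bounded as $n$ grows. The selector keeps
making errors of size $\rho_t$, but to first order their direction cannot
be predicted at the time they are made.

\section{An interval built from hindsight}\label{sec-interval}

\subsection{The construction}\label{sec-construction}

We invert tests of the inverse weight, in the manner of
\citet{AndersonRubin1949}. For a candidate $w\in\mathcal W$ put
\[
  e_t=R_tw_{Y_t}(X_t)-1,\qquad
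  \psi_t=R_tY_tw_1(X_t)V_t,\qquad
  \hat\mu(w)=\frac1n\sum_{t\le n}R_tY_tw_1(X_t).
\]
Let $k=\lfloor\varepsilon n\rfloor$, for a constant $\varepsilon\le1/2$
fixed in Proposition~\ref{prp-length}. Define two estimates of $\beta$,
one from the past and one from the future:
\[
  \hat\beta_t=\frac1{t-1}\sum_{s<t}\psi_s\quad(t>d),\qquad
  \check\beta=\frac1{n-k}\sum_{s>k}\psi_s .
\]
Both depend on $w$. The shadow variables are $W_t\T\hat\beta_t$ for $t>d$,
and $W_t\T\check\beta$ for $t\le k$.

The second is the essential one. The selector's own final scorecard could
not replace $\check\beta$, since it may be an arbitrary function of the
early residuals. At the true weight, by contrast,
$E(\check\beta\mid\mathcal G_k)=\beta$ however the later scorecards react
to the early records. The use of forward averages and of moments quadratic
in the parameter is borrowed from dynamic panel models
\citep{ArellanoBover1995,AhnSchmidt1995}. Estimating an instrument on
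other records is the split-sample idea of \citet{AngristKrueger1995}.

Let $\nu$ be Lebesgue measure on $(-B,B)$ plus unit masses at $-\infty$,
$-B$ and $B$. For scalars or vectors $\xi_t$ and a set $\mathcal T$ of
periods, write
\[
  S_{\mathcal T}(\xi_t)=\int\Bigl\|\sum_{t\in\mathcal T}
     \xi_t\one(X_t>s)\Bigr\|\,\nu(ds).
\]
Put $A=dI+\sum_{t\le n}P_t$. For a constant $\Gamma$, we \emph{retain} $w$
if
\begin{align}
  S_{t\le n}(e_t)&\le\Gamma n^{1/2},\label{eq-t1}\\
  S_{t\le n}(e_tA^{-1/2}W_t)&\le\Gamma\ell^{1/2},\label{eq-t2}\\
  S_{t>d}(e_tW_t\T\hat\beta_t)
    &\le\Gamma H\Bigl(\sum_{t>d}\|P_t\hat\beta_t\|^2\Bigr),\label{eq-t3}\\
  S_{t\le k}(e_tW_t\T\check\beta)
    &\le\Gamma H\Bigl(\sum_{t\le k}\|P_t\check\beta\|^2\Bigr),
      \label{eq-t4}\\
  \|\check\beta\|&\ge b-\Gamma(d/n)^{1/2}.\label{eq-t5}
\end{align}
The interval $I_H$ runs from the smallest to the largest retained value of
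$\hat\mu(w)$, extended by $\Gamma n^{-1/2}$ at each end. It is empty if
nothing is retained. Since $\mathcal W$ is compact in the uniform norm and
the constraints are continuous in $w$, the endpoints are attained and
measurable.

\subsection{Coverage}

Every boundary is nondecreasing and concave, and satisfies
$H(T)\ge(T+d)^{1/2}$ and $H(T+d)\le2H(T)$. In particular,
\begin{equation}\label{eq-H}
  H\{x(T+d)\}\le2xH(T)\qquad(x\ge1).
\end{equation}
We also use the following standard maximal inequality; see
\citet{HowardEtAl2021} for sharper forms. A proof is in
Appendix~\ref{sec-proofs}.

\begin{lemma}[Boundaries]\label{lem-boundary}
Let $\xi_t$ be adapted and $v_t\ge0$ predictable, with
$E_t\exp(x\xi_t)\le\exp(\varsigma^2x^2v_t/2)$ for all real $x$. For every
boundary $H$ and an absolute constant $C$,
\[
  E\max_{m\le n}\frac{|\sum_{t\le m}\xi_t|}{H(\sum_{t\le m}v_t)}
  \le C\varsigma .
\]
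\end{lemma}

If $J_t$ is adapted and bounded by $B$, and $a_t$ is a predictable vector,
then $|J_tW_t\T a_t|\le B|(P_ta_t)\T V_t|$. Under
Condition~\ref{con-cov}, the centered version of $J_tW_t\T a_t$ therefore
meets the hypothesis of the lemma with $v_t=\|P_ta_t\|^2$ and
$\varsigma=\varsigma(B)$.

\begin{proposition}[Coverage]\label{prp-coverage}
There is $\Gamma=\Gamma(B,\alpha)$ such that $I_H$ is valid for all
$n\ge3d$, all $k\le n/2$ and every boundary $H$.
\end{proposition}

\begin{proof}
Take $w=w^*$. Then $E_t(e_t\mid V_t,Y_t)=0$ and $E_t\psi_t=\beta$, and the
conditional covariance of $\psi_t$ is at most $CI$. In this proof $C$
depends only on $B$. We bound expectations at a fixed threshold $s$, and
integrate over the finite measure $\nu$.

Orthogonality of martingale increments gives
$ES_{t\le n}(e_t)\le Cn^{1/2}$, $E|\hat\mu(w^*)-\mu|\le Cn^{-1/2}$ and
$E\|\check\beta-\beta\|^2\le Cd/n$. By Lemma~\ref{lem-boundary}, the left
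side of \eqref{eq-t3}, divided by the value of $H$ on its right, has
expectation at most $C$.

For \eqref{eq-t2} put $Z_m=\sum_{t\le m}e_t\one(X_t>s)W_t$. For fixed $a$,
the variable $\exp(a\T Z_n/\varsigma-\sum_t\|P_ta\|^2/2)$ has expectation
at most one. Integrating over $a\sim N(0,I/d)$, as in
\citet{AbbasiYadkoriEtAl2011},
\[
  E\bigl[\det(A/d)^{-1/2}\exp\{Z_n\T A^{-1}Z_n/(2\varsigma^2)\}\bigr]\le1.
\]
Since $\det(A/d)\le(1+n/d)^d$, Jensen's inequality gives
$E\|A^{-1/2}Z_n\|^2\le C\ell$.

For \eqref{eq-t4} write
$Z_k\T\check\beta=Z_k\T\beta+Z_k\T(\check\beta-\beta)$. The first term,
divided by $H(\sum_{t\le k}\|P_t\beta\|^2)$, has expected absolute value
at most $C$ by Lemma~\ref{lem-boundary}. For the second, conditioning on
$\mathcal G_k$ gives
\[
  E\{Z_k\T(\check\beta-\beta)\}^2\le CE\|Z_k\|^2/n\le Cd ,
\]
and $d^{1/2}\le H$ everywhere. Moreover
\[
  \sum_{t\le k}\|P_t\beta\|^2
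  \le2\sum_{t\le k}\|P_t\check\beta\|^2+2k\|\check\beta-\beta\|^2 ,
\]
where the last term has expectation at most $Cd$. By \eqref{eq-H}, we may
thus replace $\beta$ by $\check\beta$ inside $H$ at the cost of a constant
factor, outside an event of small probability.

Markov's inequality, applied to these finitely many bounds, shows that for
large $\Gamma(B,\alpha)$ the inequalities \eqref{eq-t1}--\eqref{eq-t5} and
$|\hat\mu(w^*)-\mu|\le\Gamma n^{-1/2}$ hold together with probability at
least $1-\alpha$.
\end{proof}

\subsection{The moments at a false weight}

For the rest of the section Conditions~\ref{con-response} and
\ref{con-aligned} hold and $\theta$ is fixed. Let $\Phi$ be the space of
functions
\begin{equation}\label{eq-rep}
  \varphi(x)=\int a(s)\one(x>s)\,\nu(ds),\qquad
  \|\varphi\|_\Phi:=\|a\|_{L^\infty(\nu)}<\infty .
\end{equation}
These are the functions that are constant on $(-\infty,-B]$, Lipschitz on
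$(-B,B]$ and constant on $(B,\infty)$. The norm is equivalent to the
uniform norm plus the Lipschitz constant on $(-B,B]$. So products of
functions of bounded norm have bounded norm, and so do their reciprocals
when the functions are bounded away from zero. If $\|\varphi\|_\Phi\le1$,
then $\|\sum_{t\in\mathcal T}\xi_t\varphi(X_t)\|\le S_{\mathcal T}(\xi_t)$.
Suprema over $\varphi$ below are over this unit ball.

Write $\langle h\rangle=Eh(G)$. For $w\in\mathcal W$ let
$\delta_y=w_y\pi_y-1$, which belongs to $\Phi$, and measure the error of
$w$ by
\[
  D=\max_{y}\sup_\varphi|\langle\delta_y\varphi\rangle|\le C .
\]
Define
\[
  g_t(x)=EF(\lambda_tx+\rho_tG),\quad
  h_t(x)=EF'(\lambda_tx+\rho_tG),\quad
  \gamma_t(\varphi)=\langle(\delta_1-\delta_0)h_t\varphi\rangle ,
\]
with the expectations taken over $G$ alone, and put
$\bar g=n^{-1}\sum_tg_t$.

\begin{lemma}[Signal and feedback]\label{lem-drift}
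For every $w\in\mathcal W$ and $\|\varphi\|_\Phi\le1$:

\emph{(i)}
$E_t\{e_t\varphi(X_t)\}=\langle\{\delta_1g_t+\delta_0(1-g_t)\}\varphi\rangle$
and $E_t\{e_t\varphi(X_t)W_t\}=\gamma_t(\varphi)P_t\theta$. Moreover
$|\gamma_t(\varphi)|\le CD$ and $|\langle\delta_1\bar g\rangle|\le CD$.

\emph{(ii)} $E_t\psi_t=(\kappa+a_t)\theta+\zeta_t$, with $|a_t|\le CD$ and
$\|\zeta_t\|\le CD\rho_t$.

\emph{(iii)} For any set $\mathcal T$ with
$\sum_{t\in\mathcal T}\rho_t^2>0$,
\[
  D\le C\sup_\varphi\Bigl|\frac1n\sum_{t\le n}E_t\{e_t\varphi(X_t)\}\Bigr|
   +C\sup_\varphi\frac{|\sum_{t\in\mathcal T}\rho_t^2\gamma_t(\varphi)|}
                      {\sum_{t\in\mathcal T}\rho_t^2}.
\]
\end{lemma}

\begin{proof}
For a function $h$, let $h^\flat$ agree with $h$ on $(-B,B]$ and equal its
Gaussian conditional mean on each of the two tails. Then
$\langle\varphi h\rangle=\langle\varphi h^\flat\rangle$ for
$\varphi\in\Phi$. Since $F'$ and $F''$ are bounded,
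$\|h^\flat\|_\Phi\le C$ when $h$ is $g_t$, $h_t$ or $x\mapsto xg_t(x)$.
For these $h$, therefore, $|\langle\delta_y\varphi h\rangle|\le CD$. Also
$h_t\ge c$ on $[-B-1,B+1]$, because $F'$ is positive everywhere and at
least $c$ on $[-B-2,B+2]$. Hence $h_t^\flat\ge c$ everywhere.

Given the past, $X_t$ is standard normal and independent of
$W_t\sim N(0,P_t)$. Gaussian integration by parts gives
\[
  E_t(Y_t\mid X_t)=g_t(X_t),\qquad
  E_t(Y_tW_t\mid X_t)=h_t(X_t)P_t\theta .
\]
Since $E_t(e_t\mid V_t,Y_t)=\delta_{Y_t}(X_t)$, part (i) follows.

From $V_t=X_tu_t+W_t$ we get, for any bounded function $q$,
\begin{equation}\label{eq-stein}
  E_t\{q(X_t)Y_tV_t\}
  =\langle xqg_t\rangle\,u_t+\langle qh_t\rangle\,P_t\theta .
\end{equation}
Let $u_t^\perp=u_t-\lambda_t\theta$, which has norm $\rho_t$. Then
$u_t=\lambda_t\theta+u_t^\perp$ and
$P_t\theta=\rho_t^2\theta-\lambda_tu_t^\perp$. The difference
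$E_t\psi_t-\beta$ is \eqref{eq-stein} with $q=\delta_1$, which proves
(ii).

For (iii), let $\bar h$ be the average of the $h_t$ over $\mathcal T$ with
weights proportional to $\rho_t^2$. Then $\|1/\bar h^\flat\|_\Phi\le C$,
and
\begin{align*}
  \langle(\delta_1-\delta_0)\varphi\rangle
   &=\langle(\delta_1-\delta_0)\bar h\,\varphi/\bar h^\flat\rangle,\\
  \langle\delta_0\varphi\rangle
   &=\langle\{\delta_1\bar g+\delta_0(1-\bar g)\}\varphi\rangle
     -\langle(\delta_1-\delta_0)\bar g^\flat\varphi\rangle .
\end{align*}
The first identity bounds $\delta_1-\delta_0$ by the second supremum in
(iii). The second identity then bounds $\delta_0$, and with it $\delta_1$.
\end{proof}

Part (ii) limits what feedback can do. The selector can bend an estimate
of $\beta$ away from the direction $\theta$ only by the product of its own
error $\rho_t$ and the candidate's error $D$.

It remains to control the noise uniformly over candidates. Put
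\[
  \omega_t=e_t\varphi(X_t)W_t-\gamma_t(\varphi)P_t\theta,\qquad
  N_m=\sum_{t\le m}\omega_t .
\]
Let $M_t$ and $M$ be the averages of $\psi_s-E_s\psi_s$ over $s<t$ and
over $s>k$, respectively.

\begin{lemma}[Uniform noise bounds]\label{lem-noise}
For any selector, boundary and $1\le k\le n/2$, there is an event of
probability at least $1-\eta/2$ on which, for all $w\in\mathcal W$ and
$\|\varphi\|_\Phi\le1$:

\emph{(a)}
$|\sum_t[e_t\varphi(X_t)-E_t\{e_t\varphi(X_t)\}]|\le Cn^{1/2}$ and
$|\hat\mu(w)-\mu-\langle\delta_1\bar g\rangle|\le Cn^{-1/2}$;

\emph{(b)} $|\theta\T N_k|+|\theta\T N_n|\le CH(\Reg_n)$;

\emph{(c)} $\sum_{t>d}\|M_t\|^2\le C\ell$ and
$|\sum_{t>d}\omega_t\T\hat\beta_t|\le C\{H(\Reg_n)+\ell^{1/2}\}$;

\emph{(d)} $\|N_k\|\le C(kd)^{1/2}$, $\|M\|\le C(d/n)^{1/2}$ and
$|M\T N_k|\le Cd^{1/2}$.

The constant depends only on $B$ and $\eta$.
\end{lemma}

The proof is in Appendix~\ref{sec-proofs}. The last bound in (d) improves
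on the Cauchy--Schwarz inequality by a factor of order $d^{1/2}$, and it
is what keeps the dimension out of the length.

\subsection{Length}

\begin{proposition}[Length at a fixed direction]\label{prp-length}
Let Conditions~\ref{con-response} and \ref{con-aligned} hold. There are
constants $K$, $\varepsilon$ and $C$, depending only on
$(B,b,\alpha,\eta)$, with the following property. For $n\ge Cd$, every
$\theta$, every selector and every boundary, outside an event of
probability $\eta/2$,
\[
  |I_H|\le C\,H(\Reg_n)/\Reg_n
  \quad\text{whenever}\quad
  \Reg_n\ge K\ell\ \text{ or }\ \Reg_k\ge\ell/(96B^2).
\]
\end{proposition}

\begin{proof}
Work on the event of Lemma~\ref{lem-noise} and fix a retained $w$. Put
$\Delta=H(\Reg_n)/\Reg_n$, so that $\Delta\ge\Reg_n^{-1/2}\ge n^{-1/2}$.
By (a) and Lemma~\ref{lem-drift}(i),
$|\hat\mu(w)-\mu|\le C(D+n^{-1/2})$. It therefore suffices to bound $D$ by
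a constant times $\Delta$. Until $K\ge2$ and $\varepsilon$ are chosen, $C$
does not depend on them. By \eqref{eq-t1}, (a) and
Lemma~\ref{lem-drift}(iii),
\begin{equation}\label{eq-invert}
  D\le C\Delta+C\sup_\varphi
  \frac{|\sum_{t\in\mathcal T}\rho_t^2\gamma_t(\varphi)|}
       {\sum_{t\in\mathcal T}\rho_t^2}
\end{equation}
for every $\mathcal T$ with a positive denominator.

\emph{Case 1: an inefficient selector, $\Reg_n\ge K\ell$.} We first show
that $D$ is small. Since $\theta\T A\theta=d+\Reg_n$, the constraint
\eqref{eq-t2} gives
\[
  \Bigl|\sum_{t\le n}\rho_t^2\gamma_t(\varphi)+\theta\T N_n\Bigr|
  =\Bigl|\theta\T\sum_{t\le n}e_t\varphi(X_t)W_t\Bigr|
  \le\Gamma\{\ell(d+\Reg_n)\}^{1/2}.
\]
With (b) and \eqref{eq-invert},
\begin{equation}\label{eq-crude}
  D\le C\{\Delta+(\ell/\Reg_n)^{1/2}\}\le C(\Delta+K^{-1/2}).
\end{equation}

Next let $\bar\rho_t$ be the average of $\rho_s$ over $s<t$. Hardy's
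inequality gives $\sum_{t>d}\bar\rho_t^2\le4\Reg_n$. By
Lemma~\ref{lem-drift}(ii),
$\|P_t(\hat\beta_t-\beta)\|\le CD(\rho_t+\bar\rho_t)+\|M_t\|$. So (c)
yields
\begin{equation}\label{eq-hardy}
  \sum_{t>d}\|P_t(\hat\beta_t-\beta)\|^2\le C(D^2\Reg_n+\ell).
\end{equation}
In particular $\sum_{t>d}\|P_t\hat\beta_t\|^2\le C\Reg_n$, and the right
side of \eqref{eq-t3} is at most $CH(\Reg_n)$. With all sums over $t>d$,
\[
  \sum e_t\varphi(X_t)W_t\T\hat\beta_t
  =\kappa\sum\rho_t^2\gamma_t(\varphi)
   +\sum\gamma_t(\varphi)\,\theta\T P_t(\hat\beta_t-\beta)
   +\sum\omega_t\T\hat\beta_t .
\]
The left side and the last term are at most $CH(\Reg_n)$ in absolute
value, by \eqref{eq-t3} and (c). By \eqref{eq-hardy} and the
Cauchy--Schwarz inequality, the middle term is at most
$CD\Reg_n(D+K^{-1/2})$. Also $\sum_{t>d}\rho_t^2\ge\Reg_n-d\ge\Reg_n/2$.
Using \eqref{eq-invert}, and then \eqref{eq-crude} together with $D\le C$,
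\[
  D\le C\Delta+CD(D+K^{-1/2})\le C\Delta+CK^{-1/2}D .
\]
Fix $K$ so that the last coefficient is at most $1/2$. Then $D\le C\Delta$.

\emph{Case 2: an efficient selector, $\Reg_n<K\ell$ and
$\Reg_k\ge\ell/(96B^2)$.} Here $\Reg_n+d\le CK\Reg_k$. By
Lemma~\ref{lem-drift}(ii) and the Cauchy--Schwarz inequality,
\[
  \check\beta=\kappa'\theta+\zeta+M,\qquad
  |\kappa'|\le C,\qquad \|\zeta\|\le CD(\Reg_n/n)^{1/2}.
\]
With (d), $\|\zeta\|+\|M\|\le C\{(\Reg_n+d)/n\}^{1/2}$. This has two
consequences. First, $\sum_{t\le k}\|P_t\check\beta\|^2\le C(\Reg_n+d)$, so
by \eqref{eq-H} the right side of \eqref{eq-t4} is at most $CH(\Reg_n)$.
Second, \eqref{eq-t5} gives $|\kappa'|\ge b-C(K\ell/n)^{1/2}$, which is at
least $b/2$ once $n/d$ is large enough. With all sums over $t\le k$,
\begin{align*}
  \sum e_t\varphi(X_t)W_t\T\check\beta
  ={}&\kappa'\sum\rho_t^2\gamma_t(\varphi)
     +\bigl(\kappa'\theta\T N_k+M\T N_k\bigr)\\
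    &+(\zeta+M)\T\sum\gamma_t(\varphi)P_t\theta+\zeta\T N_k .
\end{align*}
The left side and the parenthesis on the first line are at most
$CH(\Reg_n)$ in absolute value, by \eqref{eq-t4}, (b) and (d). For the
second line use $\|\sum\gamma_t(\varphi)P_t\theta\|\le CD(k\Reg_n)^{1/2}$
and $\|N_k\|\le C(kd)^{1/2}$. Each of its two terms is then at most
$CD\varepsilon^{1/2}(\Reg_n+d)$. Dividing by $|\kappa'|\Reg_k$ and
applying \eqref{eq-invert},
\[
  D\le CK\Delta+CK\varepsilon^{1/2}D .
\]
Fix $\varepsilon\le1/2$ so that the last coefficient is at most $1/2$.
Then $D\le2CK\Delta$.
\end{proof}

The two cases correspond to two sources of advantage. A selector whose
regret is well above $\ell$ can be out-predicted from the past. A selector
whose regret is of order $\ell$ has late scorecards so accurate that they
cannot corrupt the analyst's view of the early ones.

\begin{proof}[Proof of Theorem~\ref{thm-main}(i) and (ii)]
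Part (i) is Proposition~\ref{prp-coverage}. For (ii), take $n/d$ so large
that Proposition~\ref{prp-length} and Lemma~\ref{lem-rissanen} apply and
$k/d\ge(n/d)^{1/2}$. Outside an event of probability $\eta/2$ the lemma
gives $\Reg_n\ge\Reg_k\ge\ell/(96B^2)$. Outside a further event of that
probability the proposition gives the length.
\end{proof}

\section{Discussion}\label{sec-discussion}

In the aligned model the question left by \citet{Buecker2026} has an
answer in two parts. A Bayes selector leaves only a bounded amount of
relevance to be found in advance. Inference is nevertheless possible
against every selector that has to learn the direction, because later
records show where earlier scorecards were wrong. The concentration
parameter $n\rho^2$ of a fixed shadow variable becomes the regret
$\sum_t\rho_t^2$, and an efficient selector holds that sum to the order
$d\log(n/d)$.

Three consequences follow, at the level of rates. With a small scorecard
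that is retrained efficiently, more data hardly help: halving the interval
requires raising $n/d$ to the fourth power. With a large scorecard, an
archive of size proportional to $d$ already gives length of order
$d^{-1/2}$. And among scorecards that do not rank backwards, deliberate
perturbation buys no more information per unit of regret than inadvertent
error does. To exploit any of this, the archive must record which
scorecard was in force for each applicant.

The results have limitations. Coverage needs no outcome model, but it
needs a response function that is stable over time, flat at extreme scores
and bounded away from zero, which rules out a hard cut-off. It also needs
the floor on $\|\beta\|$. The length is established only for Gaussian
covariates and linear scores, where \eqref{eq-stein} is exact. A selector
with outside knowledge of $\theta$ may have regret far below $\ell$, and
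then the lower bound applies but Proposition~\ref{prp-length} is silent.
The constants have not been optimized. The retained set is defined by
nonconvex constraints, and we offer neither an efficient algorithm nor a
numerical study.

Two questions remain open. One is whether the floor on $\|\beta\|$ can be
dropped; the argument uses it only in Case~2, to keep the hindsight
direction from degenerating. The other is whether regret remains the
effective sample size for nonparametric classes of scores. There the
unavoidable regret grows as a power of $n$, so a positive answer would
mean that a harder learning problem for the lender makes reject inference
polynomially easier.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{AbbasiYadkoriEtAl2011}
Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved
algorithms for linear stochastic bandits. \emph{Advances in Neural
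Information Processing Systems} 24.

\bibitem[Ahn and Schmidt(1995)]{AhnSchmidt1995}
Ahn, S.~C. and Schmidt, P. (1995). Efficient estimation of models for
dynamic panel data. \emph{Journal of Econometrics} 68, 5--27.

\bibitem[Anderson and Rubin(1949)]{AndersonRubin1949}
Anderson, T.~W. and Rubin, H. (1949). Estimation of the parameters of a
single equation in a complete system of stochastic equations.
\emph{Annals of Mathematical Statistics} 20, 46--63.

\bibitem[Angrist and Krueger(1995)]{AngristKrueger1995}
Angrist, J.~D. and Krueger, A.~B. (1995). Split-sample instrumental
variables estimates of the return to schooling. \emph{Journal of Business
\& Economic Statistics} 13, 225--235.

\bibitem[Arellano and Bover(1995)]{ArellanoBover1995}
Arellano, M. and Bover, O. (1995). Another look at the instrumental
variable estimation of error-components models. \emph{Journal of
Econometrics} 68, 29--51.

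\bibitem[Broder and Rusmevichientong(2012)]{BroderRusmevichientong2012}
Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a
general parametric choice model. \emph{Operations Research} 60, 965--980.

\bibitem[B\"ucker(2026)]{Buecker2026}
B\"ucker, M. (2026). The price of a weak shadow variable: inference under
nonignorable missingness as relevance vanishes. arXiv:2610.14695.

\bibitem[Chen et~al.(2021)]{ChenShaoFang2021}
Chen, J., Shao, J. and Fang, F. (2021). Instrument search in
pseudo-likelihood approach for nonignorable nonresponse. \emph{Annals of
the Institute of Statistical Mathematics} 73, 519--533.

\bibitem[Chen et~al.(2023)]{ChenLiMao2023}
Chen, J., Li, Z. and Mao, X. (2023). Learning with selectively labeled
data from multiple decision-makers. arXiv:2306.07566.

\bibitem[Chen et~al.(2026)]{ChenSimchiLeviXiong2026}
Chen, H., Simchi-Levi, D. and Xiong, R. (2026). AI-generated measurements
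for identification and inference with missing data: a weak shadow variable
approach. arXiv:2602.16061.

\bibitem[d'Haultf{\oe}uille(2010)]{dHaultfoeuille2010}
d'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with
endogenous selection. \emph{Journal of Econometrics} 154, 1--15.

\bibitem[Graham and Rotnitzky(2026)]{GrahamRotnitzky2026}
Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of
ill-posed inverse problems. arXiv:2610.19350.

\bibitem[Hand and Henley(1993)]{HandHenley1993}
Hand, D.~J. and Henley, W.~E. (1993). Can reject inference ever work?
\emph{IMA Journal of Mathematics Applied in Business and Industry} 5,
45--55.

\bibitem[Howard et~al.(2021)]{HowardEtAl2021}
Howard, S.~R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021).
Time-uniform, nonparametric, nonasymptotic confidence sequences.
\emph{Annals of Statistics} 49, 1055--1080.

\bibitem[Lakkaraju et~al.(2017)]{LakkarajuEtAl2017}
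Lakkaraju, H., Kleinberg, J., Leskovec, J., Ludwig, J. and Mullainathan,
S. (2017). The selective labels problem: evaluating algorithmic
predictions in the presence of unobservables. \emph{Proceedings of KDD},
275--284.

\bibitem[Lattimore(2023)]{Lattimore2023}
Lattimore, T. (2023). A lower bound for linear and kernel regression with
adaptive covariates. \emph{Proceedings of the Conference on Learning
Theory}.

\bibitem[Miao and Tchetgen~Tchetgen(2016)]{MiaoTchetgen2016}
Miao, W. and Tchetgen Tchetgen, E.~J. (2016). On varieties of doubly
robust estimators under missingness not at random with a shadow variable.
\emph{Biometrika} 103, 475--482.

\bibitem[Mikusheva and Sun(2022)]{MikushevaSun2022}
Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments.
\emph{Review of Economic Studies} 89, 2663--2686.

\bibitem[Nakano and Hoshino(2026)]{NakanoHoshino2026}
Nakano and Hoshino (2026). As cited in B\"ucker (2026), Sections 1 and 2.3.

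\bibitem[Rissanen(1984)]{Rissanen1984}
Rissanen, J. (1984). Universal coding, information, prediction, and
estimation. \emph{IEEE Transactions on Information Theory} 30, 629--636.

\bibitem[Simchi-Levi and Wang(2023)]{SimchiLeviWang2023}
Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental
design: online decision-making and adaptive inference. \emph{Proceedings
of AISTATS}.

\bibitem[Valdrighi et~al.(2026)]{ValdrighiEtAl2026}
Valdrighi, G., Valera, I. and Raimundo, M.~M. (2026). Performative
prediction with selective labels. arXiv:2610.08272.

\bibitem[Wang et~al.(2014)]{WangShaoKim2014}
Wang, S., Shao, J. and Kim, J.~K. (2014). An instrumental variable
approach for identification and estimation with nonignorable nonresponse.
\emph{Statistica Sinica} 24, 1097--1116.

\bibitem[Zhao et~al.(2021)]{ZhaoWangShao2021}
Zhao, P., Wang, L. and Shao, J. (2021). Sufficient dimension reduction and
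instrument search for data with nonignorable nonresponse.
\emph{Bernoulli} 27, 930--945.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec-proofs}

\subsection{The boundaries}

\begin{proof}[Proof of Lemma~\ref{lem-boundary}]
Rescale so that $\varsigma=1$, and put $Z_m=\sum_{t\le m}\xi_t$ and
$T_m=\sum_{t\le m}v_t$. The maximal inequality for the nonnegative
supermartingales $\exp(\pm xZ_m-x^2T_m/2)$ gives, for $x,y>0$,
\[
  \pr(|Z_m|\ge y/x+xT_m/2\text{ for some }m)\le2e^{-y}.
\]
For $H_r$ take $x=2zr^{-1/2}$ and $y=2z^2$. The maximum in the lemma then
exceeds $z$ with probability at most $2e^{-2z^2}$.

For $H_*$ consider, for each $j\ge0$, the times at which
$2^jd\le T_m+d<2^{j+1}d$. Put $L_j=\log\log(2^j+15)\ge1$,
$x=(z/2)\{L_j/(2^jd)\}^{1/2}$ and $y=z^2L_j/4$. At those times
\[
  y/x+xT_m/2\le z(2^jdL_j)^{1/2}\le zH_*(T_m).
\]
For $z\ge4$ the maximum therefore exceeds $z$ with probability at most
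\[
  2\sum_{j\ge0}e^{-z^2L_j/4}
  \le2e^{-z^2/8}\sum_{j\ge0}\{\log(2^j+15)\}^{-2}\le Ce^{-z^2/8}.
\]
Integrating either tail over $z$ completes the proof.
\end{proof}

\subsection{The uniform noise bounds}

\begin{proof}[Proof of Lemma~\ref{lem-noise}]
We first reduce the suprema to fixed thresholds. Write
\begin{align*}
  e_t\varphi(X_t)&=R_tY_t\,(w_1\varphi)(X_t)
     +R_t(1-Y_t)\,(w_0\varphi)(X_t)-\varphi(X_t),\\
  \psi_t&=R_tY_t\,w_1(X_t)V_t .
\end{align*}
The functions $w_1\varphi$, $w_0\varphi$, $\varphi$ and $w_1$ have
$\Phi$-norm at most $C$. Each quantity in the lemma is the norm of an
expression that is linear in the sequence $\{e_t\varphi(X_t)\}$, linear in
$w_1$, or bilinear in the two. For the first bound in (c) this applies to
the square root of the sum. For the second bound in (a), note that
$E_t\{R_tY_tw_1(X_t)\}=\mu+\langle\delta_1g_t\rangle$.

Insert the representation \eqref{eq-rep} and apply Minkowski's inequality.
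Each supremum is then at most $C$ times a sum of $\nu$-integrals, over $s$
and $s'$, of the same quantity with
\[
  e_t\varphi(X_t)\ \text{replaced by}\ J_t\one(X_t>s),\qquad
  w_1(X_t)\ \text{replaced by}\ \one(X_t>s').
\]
Here $J_t$ is $R_tY_t$, $R_t(1-Y_t)$ or $1$, and every centered term is
centered at its own conditional mean. The normalizers in (a)--(d) do not
depend on $(s,s')$. By Fubini's theorem and Markov's inequality, it
suffices to show that after these replacements each normalized quantity
has expectation at most $C(B)$, uniformly in $(s,s')$. We keep the same
symbols for the replaced quantities.

For a predictable vector $a$ we now have
\[
  E_t(a\T\omega_t)^2\le\|P_ta\|^2,\qquad
  E_t\{a\T(\psi_t-E_t\psi_t)\}^2\le\|a\|^2 ,
\]
and $a\T\omega_t$ satisfies the hypothesis of Lemma~\ref{lem-boundary}
with $v_t=\|P_ta\|^2$.

Part (a) follows from orthogonality of bounded martingale increments. Part
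(b) is Lemma~\ref{lem-boundary} with $a=\theta$, since
$H(\Reg_k)\le H(\Reg_n)$.

For (d), orthogonality gives $E\|N_k\|^2\le kd$ and
$E\|M\|^2\le d/(n-k)$. The vector $N_k$ is $\mathcal G_k$-measurable and
$M$ averages later increments, so
\[
  E(M\T N_k)^2\le E\|N_k\|^2/(n-k)\le d .
\]

For (c), $E\sum_{t>d}\|M_t\|^2\le\sum_{t>d}d/(t-1)\le2\ell$. Write
$\hat\beta_t=\bar\beta_t+M_t$, where $\bar\beta_t$ is the average of
$E_j\psi_j$ over $j<t$. Both parts are predictable. The martingale
$\sum_{t>d}\omega_t\T M_t$ has second moment at most $2\ell$. By
\eqref{eq-stein} with $q(x)=\pi_1(x)\one(x>s')$, each $E_j\psi_j$ is a
bounded multiple of $\theta$ plus a vector of norm at most $C\rho_j$.
Hence $\|P_t\bar\beta_t\|\le C(\rho_t+\bar\rho_t)$, with $\bar\rho_t$ the
average of $\rho_j$ over $j<t$. Hardy's inequality gives
$\sum_{t>d}\|P_t\bar\beta_t\|^2\le C\Reg_n$ on every path. By
Lemma~\ref{lem-boundary} and \eqref{eq-H},
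$|\sum_{t>d}\omega_t\T\bar\beta_t|/H(\Reg_n)$ has expectation at most $C$.
\end{proof}

\end{document}
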